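# The KL Penalty Is Universal for Online Distributionally Robust Optimization with Non-Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study distributionally robust optimization (DRO) on arbitrary streams of $n$ data points. We allow every penalty and every uncertainty set that treats the points symmetrically. Our main theorem says that if such an objective admits regret $V$ with just two candidate models, then it is uniformly within $O(V\log n)$ of a KL-regularized objective. Consequently, on every loss class that contains the two-model problem, including smooth non-convex losses, an optimal method for the KL penalty is optimal for the original objective up to a factor $O(\log n)$. We also obtain a formula for the two-model minimax regret of every DRO objective, accurate up to this factor. The logarithm cannot be removed, even for Cressie–Read divergences. For hard constraints, including the KL ball, the formula shows that no online algorithm improves by more than $O(\log n)$ on one that ignores robustness.

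## 1 Introduction

For data $\mathbf z_1,\dots,\mathbf z_n$, DRO seeks a model that performs well under adversarial reweighting:

$$
\min_{\mathbf w\in\mathcal W}\ \max_{\mathbf p\in\Delta_n}\ \sum_{t=1}^n p_t\,\ell(\mathbf w;\mathbf z_t)-h(\mathbf p). \tag{1}
$$

Here $\Delta_n$ is the simplex and $\ell$ is a possibly non-convex loss. The function $h$ penalizes or forbids weights far from uniform. We write $R_h(x)=\max_{\mathbf p}\{\langle\mathbf p,x\rangle-h(\mathbf p)\}$ for the robust value of a loss vector $x\in\mathbb R^n$.

The dual variable couples all the data, which is an obstacle when they arrive sequentially. Qi, Guo, Xu, Jin and Yang [1] removed this obstacle for the KL penalty $h(\mathbf p)=\lambda\sum_t p_t\log(np_t)$, whose robust value is

$$
H_\lambda(x)=\lambda\log\Big(\frac1n\sum_{t=1}^n e^{x_t/\lambda}\Big). \tag{2}
$$

They argued on statistical grounds that this choice is a mild restriction, and they asked about KL constraints. Other choices of $h$ have since been handled for independent samples from a fixed distribution. Much less is known when the stream may change over time.

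> *How much is lost by restricting online DRO to the KL penalty? Can an algorithm designed for another formulation do substantially better on that formulation?*

We show that the loss is at most logarithmic. Define

$$
\Gamma(h)=\inf_{\lambda\in(0,\infty]}\big\{\|R_h-H_\lambda\|_\infty+r_n(\lambda)\big\},
\qquad
r_n(\lambda)=\lambda\log\Big(1+\frac{e^{1/(2\lambda)}-1}{\sqrt n}\Big). \tag{3}
$$

The norm is the supremum over $[0,1]^n$. By convention $H_\infty$ is the average and $r_n(\infty)=1/(2\sqrt n)$. Let $V(h)$ be the minimax regret with two models. Our contributions are as follows.

1. For every $n$ and every symmetric $h$, some $\lambda$ satisfies $\|R_h-H_\lambda\|_\infty=O(V(h)\log n)$, with an absolute constant. We need no smoothness, no bound on the weights, and no consistency of $h$ across sample sizes.
2. We prove $\Gamma(h)/(C\log n)\le V(h)\le17\,\Gamma(h)$. The upper bound comes from a duality-free method that depends on $h$ only through $\lambda$. The reduction to KL extends to general non-convex loss classes.
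3. We show that the factor $\log n$ is necessary, at regret levels ranging from $1/\log n$ down to a negative power of $n$.

Table 1 lists the resulting rates.

## 2 Related Work

Under independent sampling, Levy et al. [2] treated several divergences with convex losses, and Jin et al. [3] treated penalties with non-convex losses. Qi et al. [4] handled a KL constraint combined with a small KL penalty, and Zhang et al. [5] handled Cressie–Read constraints. Wei et al. [6] recently refined the analysis of entropic objectives. Our lower bounds concern arbitrary streams, so they do not conflict with these results.

**Table 1.** The value of $\Gamma(h)$ up to absolute constants. The regret $V(h)$ lies between $\Gamma(h)/(C\log n)$ and $17\Gamma(h)$.

| Formulation | $\Gamma(h)$ | Temperature to use |
|---|---|---|
| KL penalty with parameter $\lambda$ | $r_n(\lambda)$ | $\lambda$ |
| Penalty $\frac{\nu}{2n}\sum_t(np_t-1)^2$, $\nu\ge1$ | $\nu^{-2}+n^{-1/2}$ | $\nu$ |
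| Any symmetric uncertainty set $\mathcal U$ | $\max_{\mathbf p\in\mathcal U}\mathrm{TV}(\mathbf p,\mathbf 1/n)+n^{-1/2}$ | $\infty$ |
| KL ball of radius $\rho$ | $\min\{1,\sqrt\rho\}+n^{-1/2}$ | $\infty$ |

For arbitrary streams, the closest work is that of Even-Dar, Kearns and Wortman [7]. They ruled out vanishing regret for the Sharpe ratio and for a mean–variance criterion. The idea of forcing a choice and then changing the rest of the stream appears there. Even-Dar et al. [8] studied global cost functions. Rakhlin, Sridharan and Tewari [9] developed general bounds for non-additive regret and recorded the question of which objectives can be minimized sequentially. Chen et al. [10] keep an empirical conditional value-at-risk below a target on adversarial data. These works do not give matching finite-horizon bounds for all objectives of the form (1).

It is classical that *exact* consistency axioms single out (2). Examples are the theorems of Kolmogorov [11] and Nagumo [12] on means, and that of Kupper and Schachermayer [13] on time consistency (see also [14]). Approximate versions of utility axioms are studied in [15]. Our contribution is a sharp quantitative bound derived from regret alone. One step adapts the Kolmogorov–Nagumo substitution argument and the doubling argument of Hyers [16]. We also use Hedge [17], the martingale John–Nirenberg argument [18], and the enumeration of parking functions [19].

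## 3 Preliminaries

Throughout, $n\ge2$, logarithms are natural, and $C$ and $O(\cdot)$ involve only absolute constants.

**Assumption 1.**

- (a) The loss takes values in $[0,1]$.
- (b) The function $h:\Delta_n\to[0,\infty]$ is lower semicontinuous and invariant under permutations, and $\min h=0$.

**Remark:** Part (b) covers $f$-divergence penalties and balls, top-$k$ averages, and spectral risks. The function $R=R_h$ is symmetric, convex and nondecreasing, with $R(0)=0$ and $R(x+s\mathbf 1)=R(x)+s$. Hence it is 1-Lipschitz in the maximum norm, and $R(x)$ lies between the average and the maximum of $x$.

In round $t$, the learner chooses $\mathbf w_t$, possibly at random, and then observes $\mathbf z_t$. As in [9], $\mathbf z_t$ may depend on earlier rounds but not on the current random choice.

**Definition 1.** The **regret** is

$$
\mathrm{Reg}_h=R_h\big((\ell(\mathbf w_t;\mathbf z_t))_{t\le n}\big)-\inf_{\mathbf w\in\mathcal W}R_h\big((\ell(\mathbf w;\mathbf z_t))_{t\le n}\big).
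$$

For a loss class $\mathcal L$, the **minimax regret** $V(h;\mathcal L)$ is the infimum over learners of the supremum over streams of $\mathbb E[\mathrm{Reg}_h]$. The **$K$-model problem** has $\mathcal W=\{1,\dots,K\}$, $\mathbf z\in[0,1]^K$ and $\ell(i;\mathbf z)=z_i$. We write $V(h)$ for its minimax regret when $K=2$.

**Remark:** The subtracted term is the optimal value of (1). Smooth non-convex losses contain the two-model problem. Indeed, on the unit ball take

$$
\ell(\mathbf w;\mathbf z)=1-(1-z_1)(-w_1)_+^2-(1-z_2)(w_1)_+^2 .
$$

The loss is at least $z_1$ when $w_1\le0$ and at least $z_2$ when $w_1\ge0$, with equality at $w_1=-1$ and $w_1=1$ respectively. Every class containing these losses therefore has $V(h;\mathcal L)\ge V(h)$.

## 4 Basic Algorithm: Tilted Hedge

Since (2) is an increasing function of a sum, an ordinary online learner can be applied to exponentiated losses. Algorithm 1 does this with Hedge. Write $\kappa=e^{1/\lambda}$ and $U(x)=(\kappa^x-1)/(\kappa-1)$, with $U(x)=x$ when $\lambda=\infty$.

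> **Algorithm 1: Tilted Hedge$(\lambda,\alpha)$**
>
> 1. Set $L(i)=0$ for $i=1,\dots,K$.
> 2. In round $t$, play $i$ with probability proportional to $(1-\alpha)^{L(i)}$.
> 3. Observe $\mathbf z_t$ and add $U(\ell(i;\mathbf z_t))$ to each $L(i)$.

### 4.1 Regret of Tilted Hedge

**Theorem 1.** Under Assumption 1, Algorithm 1 with $\alpha=\min\{1/2,\sqrt{\kappa\log(K+1)/n}\}$ satisfies

$$
\mathbb E[\mathrm{Reg}_h]\le2\|R_h-H_\lambda\|_\infty+16\sqrt{\log(K+1)}\;r_n(\lambda).
$$

**Lemma 1.** The KL penalty with parameter $\lambda$ has two-model minimax regret at least $r_n(\lambda)/C$.

**Remark:** These two results use standard tools. The first term in Theorem 1 is the cost of optimizing the wrong objective. We show next that every algorithm must pay this cost, up to a logarithm, at the best temperature.

## 5 Universality of the KL Penalty

### 5.1 Small Regret Forces a KL Objective

**Theorem 2.** Under Assumption 1, there is $\lambda\in(0,\infty]$ such that

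$$
\|R_h-H_\lambda\|_\infty\le C\,V(h)\log n .
$$

**Remark:** The proof starts from a learner that must choose between two loss distributions before seeing the rest of the stream. Small regret implies that one distribution can be exchanged for the other at small cost, whatever the remaining losses are. This assigns each distribution a price, which we show is nearly entropic.

The difficulty is that an exchange converts only half of the affected coordinates. Converting all of them takes $O(\log n)$ exchanges, and identifying the price takes $O(\log n)$ substitutions. We arrange for these two errors to add rather than multiply.

### 5.2 Minimax Regret of Every DRO Objective

**Theorem 3.** Under Assumption 1,

$$
\frac{\Gamma(h)}{C\log n}\le V(h)\le17\,\Gamma(h).
$$

Moreover, let $\lambda$ be given by Theorem 2, and let $\mathcal L$ satisfy $V(h;\mathcal L)\ge V(h)$. Suppose a learner is minimax optimal on $\mathcal L$ for the KL penalty with parameter $\lambda$, up to a factor $A\ge1$. Then it is minimax optimal on $\mathcal L$ for $h$, up to a factor $CA\log n$.

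**Remark:** The same temperature works for every such loss class. Theorem 2 also has an offline consequence. On any data set, an $\varepsilon$-minimizer of the KL objective is an $(\varepsilon+O(V(h)\log n))$-minimizer of (1).

### 5.3 Necessity of the Logarithm

By Lemma 1, KL penalties attain the upper bound in Theorem 3 up to a constant. The lower bound is attained as well.

**Theorem 4.** For all sufficiently large $n$ and every $L\in[8,n^{1/25}]$, there is a Cressie–Read penalty $h$ with

$$
\inf_\lambda\|R_h-H_\lambda\|_\infty\ge\frac1{500L},
\qquad
V(h)\le\frac{C}{L\log n}.
$$

**Remark:** The learner in this theorem restarts in stages and changes its loss transformation between stages.

## 6 Comparison of DRO Formulations

**Theorem 5.** Every entry of Table 1 is correct up to absolute constant factors.

**Remark:** For any hard constraint, minimizing the average loss is optimal within $O(\log n)$. In particular, the KL-constrained problem raised in [1], at a fixed radius, admits no polynomial rate on arbitrary streams. Penalties behave differently. The $\chi^2$ objective differs from the average by order $1/\nu$, but a KL method has regret $O(\nu^{-2}+n^{-1/2})$ for it. Theorem 4 concerns the worst case over $h$, so the logarithm may be removable for individual rows of the table.

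## 7 Conclusion

We showed that the one-parameter family of KL penalties suffices for online DRO with non-convex losses, up to a sharp logarithmic factor. The results concern regret and make no claim about the computational cost of non-convex learning. It remains open whether Theorem 2 holds for streams that cannot react to past plays, and what its quantitative form is for convex losses.

# Appendix

**Notations.** All laws are finitely supported. We write $\delta_t$ for a point mass, $B_q$ for the Bernoulli law with mean $q$, and $P+s$ for a translate of $P$. The vector $\mathbf 1_k$ has $k$ ones and $n-k$ zeros. For a law $P$, put $H_\lambda(P)=\lambda\log\mathbb E_Pe^{X/\lambda}$.

The expression $\bar R(P^j,Q^k,m)$ is the expectation of $R$ at a vector with independent coordinates. Of these, $j$ have law $P$, $k$ have law $Q$, and the rest form the fixed *background* $m$. A bound that holds for every fixed background also holds for an independent random background.

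We use two published facts.

- **(F1)** If the mean of a binomial law is an integer, it is both a mode and a median [20].
- **(F2)** Exactly $(N+1)^{N-1}$ sequences in $\{1,\dots,N\}^N$ have their $j$-th smallest entry at most $j$ for every $j$ [19]. Hence $N$ uniform draws from the entries of $x\in\mathbb R^N$ dominate $x$, after sorting both, with probability at least $1/N$. The same holds for being dominated by $x$.

## A Auxiliary Lemmas

**Lemma 2.** Let $V$ be the two-model minimax regret for $R$ with losses in a bounded interval $\mathcal I\supseteq[0,1]$. Let $X$ have independent coordinates in $\mathcal I$.

- (a) $\mathbb E|R(X)-\mathbb ER(X)|\le2V$. On $\mathcal I^n$, changing one coordinate changes $R$ by at most $4V$.
- (b) $R(\mathbf 1_k)\le192\sqrt k\,V$ for $1\le k\le n$. In particular, $n^{-1/2}\le192V$.
- (c) If an event $A$, possibly involving extra randomness, has probability at least $1/(2n)$, then $|\mathbb E[R(X)\mid A]-\mathbb ER(X)|=O(V\log n)$.

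*Proof.* (a) Give the two models independent copies $X$ and $X'$. Every learner's loss vector has the law of $X$, so

$$
V\ge\mathbb ER(X)-\mathbb E\min\{R(X),R(X')\}=\tfrac12\mathbb E|R(X)-R(X')|\ge\tfrac12\mathbb E|R(X)-\mathbb ER(X)|.
$$

For the second claim, let one coordinate be uniform on two values and fix the others.

(b) Let $q=\sin^2\theta$ and $q'=\sin^2\theta'$ with $\theta,\theta'\in[0,\pi/2]$ and $|\theta-\theta'|\le n^{-1/2}$. The Hellinger affinity of $B_q^n$ and $B_{q'}^n$ is $\cos^n(\theta-\theta')\ge1/2$. By Le Cam's inequality, they can be coupled to agree with probability at least $1/8$. Part (a) then gives $|\bar R(B_q^n)-\bar R(B_{q'}^n)|\le32V$.

At most $3\sqrt k$ such steps lead from $q=0$ to $q=k/n$. Finally, $\bar R(B_{k/n}^n)\ge R(\mathbf 1_k)/2$ by (F1).

(c) Let $M_t=\mathbb E[R(X)\mid X_1,\dots,X_t]$. Its increments are at most $4V$ in absolute value. Conditionally on the past at a stopping time $T$, the law of $X$ is still a product. By (a) and Doob's inequality, $M$ later moves at least $4V$ away from $M_T$ with conditional probability at most $1/2$. Iterating gives

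$$
\Pr\big(|R(X)-\mathbb ER(X)|>8jV\big)\le2^{-j}.
$$

The mean deviation given $A$ is therefore at most $8V\sum_{j\ge0}\min\{1,2n2^{-j}\}=O(V\log n)$. ∎

**Lemma 3.** The following hold in any background.

- (a) Suppose a map $f$ is applied to $j$ coordinates in a group of $k$ i.i.d. coordinates. The resulting $\bar R$ is at least the value obtained by replacing every coordinate $X$ of the group with $(1-j/k)X+(j/k)f(X)$.
- (b) For laws $P,Q$ on $[0,1]$, we have $\big|\bar R\big((\tfrac{P+Q}2)^{2k},m\big)-\bar R(P^k,Q^k,m)\big|\le k^{-1/2}$.

*Proof.* For (a), choose the $j$ coordinates uniformly at random and apply Jensen's inequality.

By (a), zeroing $j$ coordinates among at least $k$ i.i.d. coordinates in $[0,1]$ lowers $\bar R$ by an amount in $[0,j/k]$. Both $(P^{k+j},Q^{k-j})$ and $(P^k,Q^k)$ reduce in this way to $(P^k,Q^{k-j},\delta_0^j)$. Their values thus differ by at most $j/k$. The same holds with $P$ and $Q$ exchanged. Averaging over the binomial number of draws from $P$ proves (b). ∎

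## B Proof of Section 4

### B.1 Proof of Theorem 1

Let $\hat L$ be the learner's cumulative transformed loss and let $L^*=\min_iL(i)$. Condition on the past and on $\mathbf z_t$, and let $g$ be the learner's mean transformed loss in round $t$. The sum $\sum_i(1-\alpha)^{L(i)}$ is multiplied by at most $1-\alpha g$. The quantity $(1+\alpha)^{\hat L}$ is multiplied in expectation by at most $1+\alpha g$. Their product is therefore a supermartingale starting at $K$.

At any stopping time, put $\xi=[\hat L\log(1+\alpha)+L^*\log(1-\alpha)]_+$. Then $\mathbb Ee^\xi\le K+1$. For $\alpha\le1/2$ this gives

$$
\hat L\le(1+4\alpha)L^*+2\xi/\alpha,\qquad\mathbb E\xi\le\log(K+1). \tag{4}
$$

Let $\omega=\sqrt{\log(K+1)/n}$. Concavity of the logarithm gives $r_n(\lambda)\ge1/(2\sqrt n)$, so the theorem is trivial unless $\omega\le1$. For $\lambda=\infty$, (4) bounds the expected regret for $H_\infty$ by $8\omega$, as required.

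For finite $\lambda$, put $B=(\sqrt\kappa-1)\omega$. Using (4), $L^*\le n$ and Jensen's inequality, the expected regret for $H_\lambda$ is

$$
\mathbb E\,\lambda\log\frac{n+(\kappa-1)\hat L}{n+(\kappa-1)L^*}
\le\lambda\log\Big(1+4\alpha\frac{\kappa-1}{\kappa}+\frac{2(\kappa-1)\omega^2}{\alpha}\Big)
\le\lambda\log(1+16B+4B^2).
$$

This is at most $2\lambda\log(1+8B)\le16\sqrt{\log(K+1)}\,r_n(\lambda)$. On every stream, the regrets for $R_h$ and $H_\lambda$ differ by at most $2\|R_h-H_\lambda\|_\infty$. ∎

### B.2 Proof of Lemma 1

Apply Lemma 2(b) to $H_\lambda$ with $k=\lceil n/\kappa\rceil$. The case $\lambda=\infty$ is immediate. If $1<\kappa\le n$, then $k\le2n/\kappa$ and $H_\lambda(\mathbf 1_k)\ge\lambda(\kappa-1)/(2\kappa)$. Hence

$$
192V\ge\frac{\lambda(\sqrt\kappa-1)}{2\sqrt{2n}}\ge\frac{r_n(\lambda)}3 .
$$

If $\kappa>n$, then $k=1$ and $192V\ge\lambda\log(1+(\kappa-1)/n)\ge r_n(\lambda)$. ∎

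## C Proof of Section 5

### C.1 Proof of Theorem 2

**Step 0: leaving room for translations.** Let $\epsilon_0=C_0V(h)\log n$ for a large absolute constant $C_0$. The theorem is trivial if $\epsilon_0>1/4$. Otherwise put

$$
\beta=1-2\epsilon_0,\qquad R(x)=R_h(\beta x)/\beta,\qquad V=V(h)/\beta,\qquad\eta=V\log n,\qquad\epsilon=C_0\eta\le\tfrac12 .
$$

Then $R$ is the robust value of $h/\beta$. The map $x\mapsto\beta x+\epsilon_0$ sends $[-\epsilon,1+\epsilon]$ onto $[0,1]$. So $V$ is the two-model minimax regret for $R$ with losses in $[-\epsilon,1+\epsilon]$.

It suffices to prove $|R-H_\lambda|=O(\eta)$ on $[0,1]^n$. This gives $|R_h-H_{\beta\lambda}|=O(\eta)$ on $[0,\beta]^n$. The Lipschitz property extends the bound to $[0,1]^n$ at an extra cost of $4\epsilon_0$.

The implied constants below do not depend on $C_0$. We choose $C_0$ so that each of the finitely many $O(\eta)$ cost bounds used in Lemmas 5 and 6(a) is less than $\epsilon/108$. For large $C_0$, Lemma 2(b) and $\epsilon\le1/2$ also force $n\ge12$.

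Let $b$ be the power of two in $(n/12,n/6]$, and let $a=b/2$. Unless stated otherwise, laws are supported in $[0,1]$.

**Step 1: exchanges.** For $2k\le n$, define

$$
D_k(P,Q)=\sup_{m\in[-\epsilon,1+\epsilon]^{n-2k}}\big\{\bar R(P^k,Q^k,m)-\bar R(P^{2k},m)\big\}.
$$

This bounds the cost of a *move* $P\to Q$ of size $k$. The move converts $k$ coordinates and requires $k$ *spare* coordinates of law $P$. Two successive moves show that $D_b\le2D_a$. Also $D_k(P,Q)\le0$ if $P$ stochastically dominates $Q$.

**Lemma 4.** $\min\{D_k(P,Q),D_k(Q,P)\}\le9V$.

*Proof.* Fix backgrounds $m,m'$, and draw independent $X_t\sim P$ and $Y_t\sim Q$. Give loss $X_t$ to model 1 and $Y_t$ to model 2 until the learner has played one model $k$ times. Call this time $T$, so $T<2k$. Let $A$ be the event that this model is model 2.

On $A$, give both models the losses $X_{T+1},\dots,X_{2k}$ and then $m$. Otherwise give both $Y_{T+1},\dots,Y_{2k}$ and then $m'$.

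List the losses that the learner incurred from model 1 up to time $T$. Extend this list to length $k$ using $X_{T+1},X_{T+2},\dots$, and call it $\xi$. Define $\zeta$ in the same way for model 2. Each entry is selected before it is revealed, so $(\xi,\zeta)$ has law $P^k\otimes Q^k$. By symmetry of $R$, the regret is at least

$$
\mathbb 1_A\big[R(\xi,\zeta,m)-R(X_1,\dots,X_{2k},m)\big]
+\mathbb 1_{A^c}\big[R(\xi,\zeta,m')-R(Y_1,\dots,Y_{2k},m')\big].
$$

By Lemma 2(a), replacing the four values of $R$ by their means changes the expectation by at most $8V$. Hence the smaller of the two differences of means is at most $9V$. Take suprema over $m$ and $m'$. ∎

The next lemma shows that cheap moves cannot raise a constant loss by much.

**Lemma 5.** Let $P_0=\delta_s$, $P_1$, $P_2$ and $P_3=\delta_t$ be supported in an interval $I\subseteq[0,1]$. Suppose each move $P_i\to P_{i+1}$ of size $b$ costs at most $e$ in every background with entries within $\epsilon$ of $I$. If $0\le e<\epsilon/108$, then $t\le s+108e$.

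*Proof.* Otherwise $u=\min\{t-s,\epsilon\}>108e$. By monotonicity we may lower $P_3$ to $P_0+u$. Put $P_4=P_1+u$ and $P_5=P_2+u$. By translation, the moves $P_3\to P_4$ and $P_4\to P_5$ also cost at most $e$ in backgrounds with entries in $I+[0,u]$.

Split all $n$ coordinates into three groups of size at least $2b$, with laws $P_0,P_1,P_2$. In the following order, take $b$ coordinates of the respective group along each path:

$$
P_0\to P_1\to P_2\to P_3,\qquad P_1\to P_2\to P_3\to P_4,\qquad P_2\to P_3\to P_4\to P_5 .
$$

Spare coordinates are always available. Each group retains at least $b$ of its original coordinates, the first path supplies $P_3$, and the second supplies $P_4$. So $\bar R$ increases by at most $9e$.

The net effect is to shift $b$ coordinates of each group by $u$. By Lemma 3(a), monotonicity and translation, $\bar R$ increases by at least $ub/n>u/12$. This contradicts $u>108e$. ∎

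**Step 2: prices.** Let $t$ range over the convex hull of the support of $P$. The sets $\{t:D_a(P,\delta_t)\le9V\}$ and $\{t:D_a(\delta_t,P)\le9V\}$ are closed. They contain the left and right endpoints respectively, and they cover the interval by Lemma 4. They therefore intersect.

Choose a common point $c(P)$, the *price* of $P$. In particular $c(\delta_t)=t$. We write $c(X)$ for the price of the law of $X$.

**Lemma 6.** For laws and random variables on $[0,1]$:

- (a) If $D_b(P,Q)\le e$ and $18V\le e<\epsilon/108$, then $c(Q)\le c(P)+108e$.
- (b) $|c(X+s)-c(X)-s|=O(V)$.
- (c) If $Y\le X+d$ with $d\ge0$, then $c(Y)\le c(X)+d+O(V)$.
- (d) If $\mathrm{TV}(P,Q)\le n^{-2}$, then $|c(P)-c(Q)|=O(V)$.
- (e) $\big|c\big(\tfrac{P+Q}2\big)-c\big(\tfrac{\delta_{c(P)}+\delta_{c(Q)}}2\big)\big|=O(V)$.
- (f) $c(X)\ge\mathbb EX-O(V)$.

*Proof.* (a) Apply Lemma 5 to $\delta_{c(P)}\to P\to Q\to\delta_{c(Q)}$.

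(b) Assume $s\ge0$ and let $P$ be the law of $X$. Apply Lemma 5 with $I=[s,1]$ to

$$
\delta_{c(P)+s}\to P+s\to P+s\to\delta_{c(P+s)}
$$

and to the reverse path. The moves between $\delta_{c(P)+s}$ and $P+s$ are translates of the moves defining $c(P)$. They cost at most $18V$ because $[s-\epsilon,1+\epsilon]-s\subseteq[-\epsilon,1+\epsilon]$.

(c) The case $d=0$ follows from (a), and $d>1$ is trivial. Otherwise combine the case $d=0$ with (b), using $Y\le(Y-d)_++d\le1$ and $(Y-d)_+\le X$.

(d) Coupling gives $D_b\le bn^{-2}=O(V)$ in both directions. Apply (a).

(e) Call the two mixtures $S$ and $S'$. By Lemma 3(b), we may replace $S^{2b}$ by $(P^{2a},Q^{2a})$ at cost $O(a^{-1/2})=O(V)$. Two moves of size $a$ lead to $(P^a,Q^a,\delta_{c(P)}^a,\delta_{c(Q)}^a)$. Lemma 3(b) replaces this by $(S^b,S'^b)$. Hence $D_b(S,S')=O(V)$, and likewise $D_b(S',S)=O(V)$. Apply (a).

(f) Let $t=c(P)$. Since $R$ is at least the average,

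$$
t+\tfrac an(\mathbb E_PX-t)\le\bar R(\delta_t^{n-a},P^a)\le t+9V.\qquad∎
$$

**Step 3: the price is nearly entropic.**

**Lemma 7.** There is $\lambda\in(0,\infty]$ such that $|c(P)-H_\lambda(P)|=O(\eta)$ for every $P$.

*Proof.* Write $\approx$ for equality up to $O(\eta)$. Suppose $|c(P_i)-c(Q_i)|\le d$ for $i=1,2$. By Lemma 6(c,e), the prices of $(P_1+P_2)/2$ and $(Q_1+Q_2)/2$ differ by at most $d+O(V)$. By induction, replacing every component of a uniform mixture of $2^k$ laws by a law of equal price changes the price by $O(kV)$.

Weights on at most $n+1$ components can be rounded to multiples of $2^{-k}$ with total variation error at most $n^{-2}$, where $k=O(\log n)$. For such mixtures, Lemma 6(d) gives

$$
c(P_i)=c(Q_i)\text{ for all }i\quad\Longrightarrow\quad c\Big(\sum_ip_iP_i\Big)\approx c\Big(\sum_ip_iQ_i\Big). \tag{5}
$$

Since $c(B_0)=0$ and $c(B_1)=1$, Lemma 6(d) gives $q\in(0,1)$ with $c(B_q)\approx1/2$. Choose $t\in\mathbb R$ with $1/(e^{t/2}+1)=q$, and define

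$$
U(x)=\frac{e^{tx}-1}{e^t-1},\qquad E(X)=\frac1t\log\mathbb Ee^{tX},\qquad\pi(x)=c(B_{U(x)}),
$$

taking limits if $t=0$. Then $\pi(0)=0$, $\pi(1/2)\approx1/2$ and $\pi(1)=1$. The laws $\delta_{\pi(x)}$ and $B_{U(x)}$ have equal prices, and $\mathbb EU(X)=U(E(X))$. So (5) gives

$$
c(\pi(X))\approx\pi(E(X)) \tag{6}
$$

whenever $X$ takes at most $n+1$ values.

Fix $y\in[0,1/2]$, and choose $X\in\{0,1/2\}$ with $E(X)=y$. Applying (6) to $X$ and $X+1/2$, and using Lemma 6(b,c), we obtain

$$
\pi(y)\approx c(X),\qquad\pi(y+\tfrac12)\approx c(X)+\tfrac12 . \tag{7}
$$

Thus $\pi(X+y)\approx X+c(X)$ pointwise, and the right side lies in $[0,1]$. Applying (6) to $X+y$ gives

$$
\pi(2y)\approx c(X+c(X))\approx2c(X)\approx2\pi(y). \tag{8}
$$

Let $S=\sup_{y\le1/2}|\pi(y)-y|$. By (7), $\sup_{y\le1}|\pi(y)-y|\le S+O(\eta)$. By (8), $2S\le S+O(\eta)$. Hence $\pi(y)\approx y$ on $[0,1]$, and (6) yields $c(X)\approx E(X)$. Rounding values to multiples of $1/n$ removes the restriction on their number.

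If $t\ge0$, take $\lambda=1/t$. If $t<0$, then $E(X)\le\mathbb EX$. Lemma 6(f) then gives $c(X)\approx\mathbb EX$, and we take $\lambda=\infty$. ∎

From now on $H=H_\lambda$. Formulas for $\lambda=\infty$ are read as limits.

**Step 4: moves at every scale.**

**Lemma 8.** Let $k\le b$ be a power of two, and let $s_k=C_1(\eta+Vn/k)$ for a sufficiently large absolute constant $C_1$. If $H(Q)\le H(P)-s_k$, then $D_k(P,Q)\le9V$.

*Proof.* Otherwise $D_k(Q,P)\le9V$ by Lemma 4. Put

$$
j=\min\{b/k,\lceil\log n\rceil\},\qquad\theta=jk/b,\qquad Q'=(1-\theta)Q+\theta P .
$$

In any background, $j$ moves turn $Q^{2b}$ into $(Q^{2b-jk},P^{jk})$ at cost $O(\eta)$. By (F1), exactly $jk$ of $b$ draws from $Q'$ come from the component $P$ with probability at least $1/(b+1)$. Lemma 2(c) therefore gives $D_b(Q,Q')=O(\eta)$.

By concavity of $H$ in the law, followed by Lemmas 6(a) and 7,

$$
\theta\,(H(P)-H(Q))\le H(Q')-H(Q)\le O(\eta).
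$$

Since $\eta/\theta\le\eta+Vn/k$, this contradicts the hypothesis for large $C_1$. ∎

**Step 5: converting all coordinates.** We use the following schedule. While $N\ge2$ coordinates remain unconverted, convert a block whose size is the largest power of two not exceeding $\min\{b,N/2\}$. There are always enough spare coordinates, and exactly one coordinate remains at the end.

At most 12 blocks have size $b$. The smaller blocks contain at most $n/3$ coordinates in total, and each removes at least a quarter of those remaining. Thus the block sizes $k_1,\dots,k_J$ satisfy

$$
J=O(\log n),\qquad\sum_j\frac{k_j}{n}\,s_{k_j}=O(\eta+VJ)=O(\eta). \tag{9}
$$

Fix $x\in[0,1]^n$ with $x\ne0$.

*Lower bound.* Let $P$ be the empirical law of $x$. Starting from $P^n$, convert block $j$ to the constant $(H(x)-s_{k_j})_+$. Each move costs at most $9V$, by Lemma 8 or, if the constant is zero, by monotonicity.

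By (9), the final vector has average at least $H(x)-O(\eta)$. Hence $\bar R(P^n)\ge H(x)-O(\eta)$. By (F2) and Lemma 2(c), $R(x)\ge\bar R(P^n)-O(\eta)$. Therefore $R(x)\ge H(x)-O(\eta)$.

*Upper bound.* Put $\sigma=\min\{\lambda,H(x)\}>0$ and $y=H(x)-\sigma\ge0$. Let $\theta_j=0$ if $k_j=b$, and let $\theta_j=\min\{1,2s_{k_j}/\sigma\}$ otherwise. Mark each coordinate of block $j$ independently with probability $\theta_j$, and let $Z\le n/3$ be the number of marks. For $l=\lfloor\min\{2\mathbb EZ,n/2\}\rfloor$, Markov's inequality and (9) give

$$
\Pr(Z\le l)\ge\tfrac12,\qquad\sigma l/n=O(\eta). \tag{10}
$$

Now let $P$ be the empirical law of the $n-l$ largest entries of $x$, and let $\mu$ be the smallest of these entries. We claim that

$$
\mu-y\le2\sigma,\qquad
H(x)\le H(P)\le H(x)+\frac{2\sigma l}{n},\qquad
H\big((1-\theta)P+\theta\delta_y\big)\le H(P)-\frac{\theta\sigma}2 \tag{11}
$$

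for all $\theta\in[0,1]$. We check the three claims in order.

- At least half the entries of $x$ are at least $\mu$. So $\mu\le2H(x)$ and $\mu\le H(x)+\lambda\log2$, which give $\mu\le H(x)+\sigma$.
- Deleting the $l$ smallest entries multiplies the mean of $e^{x_t/\lambda}-1$ by a factor in $[1,1+2l/n]$. It therefore raises $H$ by at most $(2l/n)\lambda(1-e^{-H(x)/\lambda})\le2\sigma l/n$.
- Since $H(P)-y\ge\sigma$, mixing in $\delta_y$ lowers $H$ by at least $\theta\lambda(1-e^{-\sigma/\lambda})\ge\theta\sigma/2$.

Put $v=H(P)+s_b$, so $v\le H(x)+O(\eta)$. If $v>1$, then $R(x)\le v$ and we are done.

Otherwise start from the constant vector $v\mathbf 1$, and convert block $j$ to the law $(1-\theta_j)P+\theta_j\delta_y$. Each move costs at most $9V$. This follows from Lemma 8 and (11) when $\theta_j<1$, and from monotonicity when $\theta_j=1$. Replace the last coordinate by a draw from $P$, at cost at most $4V$. The resulting vector $Y$ has independent coordinates and satisfies

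$$
\mathbb ER(Y)\le v+9VJ+4V\le H(x)+O(\eta).
$$

Realize $Y$ by setting the marked coordinates to $y$ and drawing the others from $P$. Consider the event that $Z\le l$ and that the first $n-l$ unmarked coordinates, after sorting, dominate the $n-l$ largest entries of $x$. By (10) and (F2), it has probability at least $1/(2n)$. The other $l$ coordinates of $Y$ are at least $\min\{y,\mu\}\ge\mu-2\sigma$.

By symmetry and the rearrangement inequality, a maximizing weight vector for $R(x)$ can be ordered like $x$. It then gives total weight at most $l/n$ to the $l$ smallest entries. Evaluating these weights on the rearranged $Y$ shows that, on the event above,

$$
R(Y)\ge R(x)-2\sigma l/n .
$$

Lemma 2(c) and (10) now give $R(x)\le\mathbb ER(Y)+O(\eta)\le H(x)+O(\eta)$. This proves Theorem 2. ∎

### C.2 Proof of Theorem 3

Theorem 1 with $K=2$ gives $V(h)\le17\Gamma(h)$.

Take $\lambda$ from Theorem 2, and put $d=\|R_h-H_\lambda\|_\infty=O(V(h)\log n)$. The two regrets differ by at most $2d$ on every stream. Lemma 1 thus gives $r_n(\lambda)\le C(V(h)+2d)$, so $\Gamma(h)=O(V(h)\log n)$.

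For the same reason, the learner in the last assertion has expected regret for $h$ at most

$$
A\,(V(h;\mathcal L)+2d)+2d=O(A\log n)\,V(h;\mathcal L).\qquad∎
$$

### C.3 Proof of Theorem 4

Put $T=\frac14\log n$, $k=LT$ and $u(s)=(1+s/L)_+^k$. Consider the Cressie–Read penalty

$$
h(\mathbf p)=\frac Ln\sum_t\Big[\frac{k-1}k(np_t)^{k/(k-1)}-np_t+\frac1k\Big].
$$

Lagrangian duality for the constraint $\sum_tp_t=1$ gives the standard formula [21]

$$
R_h(x)=\min_\theta\Big\{\theta+\frac1T\Big(\frac1n\sum_tu(x_t-\theta)-1\Big)\Big\}. \tag{12}
$$

The minimizer $\theta(x)\in[0,1]$ solves $\frac1n\sum_t(1+(x_t-\theta)/L)^{k-1}=1$. Consequently

$$
\Big|\frac1n\sum_tu(x_t-\theta(x))-1\Big|\le\frac1L,\qquad|R_h(x)-\theta(x)|\le\frac1k . \tag{13}
$$

*Distance from KL.* Let $x$ be a binary vector with a fraction $q=e^{-sT}$ of ones, where $0\le s\le1/4$. The equation for $\theta=\theta(x)$ reads

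$$
\theta=1-L\big[(A/q)^{1/(k-1)}-1\big],\qquad A=1-(1-q)(1-\theta/L)^{k-1}.
$$

Let $\Theta(s)=1-L(e^{sT/(k-1)}-1)$. Since $A\le1$, we have $\theta\ge\Theta(s)\ge0.4$. This in turn gives $A\ge1-n^{-1/20}$. By (13),

$$
|R_h(x)-\Theta(s)|\le1/k+O(n^{-1/20})=o(1/L),
$$

uniformly over the allowed $L$.

Choose three attainable values of $s$ within $o(1)$ of $0$, $1/8$ and $1/4$. Since $\Theta''\le-1/L$, the function $\Theta$ exceeds its chord at the middle value by at least $1/(200L)$. In contrast, $H_\lambda(x)=\lambda\log(1+(\kappa-1)e^{-sT})$ is convex in $s$, as is its limit for $\lambda=\infty$. Hence $\|R_h-H_\lambda\|_\infty\ge1/(500L)$ for every $\lambda$, once $n$ is large.

*Regret.* In stage $j=0,1,\dots$, put $\theta_j=j/T$. Run a fresh copy of Hedge with $\alpha=n^{-1/2}$ on the losses $e^{-T}u(\ell-\theta_j)\in[0,1]$. End the stage when each model's sum of $u(\ell-\theta_j)$ within the stage exceeds $2n$.

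Let $m_j\le3n$ be the smaller of the two models' sums in stage $j$. By (4), the learner's sum is at most $m_j+E_j$, where $E_j\ge0$ and $\mathbb EE_j=O(e^T\sqrt n)$.

Let $x^*$ be the loss vector of the best model, and put $\theta^*=\theta(x^*)$. By (13), a stage with $\theta_j\ge\theta^*$ never meets the stopping rule. So there are at most $T+2$ stages, and each has $d_j:=T(\theta^*-\theta_j)\ge-1$.

For $|s|\le2$, the derivative $(\log u)'(s)$ lies between $T(1-4/L)$ and $T(1+4/L)$. Thus, for all $\ell\in[0,1]$,

$$
\rho_j^-\le\frac{u(\ell-\theta^*)}{u(\ell-\theta_j)}\le\rho_j^+,\qquad\rho_j^\pm=e^{-d_j\pm4|d_j|/L}.
$$

The $d_j$ are spaced by one and $L\ge8$. Hence $\rho_j^+=O(1)$ and

$$
\sum_j(\rho_j^+-\rho_j^-)\le\frac8L\sum_j|d_j|\,e^{-d_j+|d_j|/2}=O(1/L).
$$

Using $\theta^*$ in (12) for the learner's losses, we conclude that

$$
\mathbb E[\mathrm{Reg}_h]\le\frac1{nT}\,\mathbb E\sum_j\big[(\rho_j^+-\rho_j^-)m_j+\rho_j^+E_j\big]
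=O\Big(\frac1{LT}+n^{-1/4}\Big)=O\Big(\frac1{L\log n}\Big).\qquad∎
$$

## D Proof of Section 6

Recall that $r_n(\lambda)\ge1/(2\sqrt n)$ for every $\lambda$. For a candidate $\lambda$, write $d=\|R_h-H_\lambda\|_\infty$ and $t=1/\lambda$. Hoeffding's lemma gives $\|H_\lambda-H_\infty\|_\infty\le t/8$.

For a binary vector with a fraction $q$ of ones, $H_\lambda=q+\Lambda(t)/t$, where

$$
\Lambda(s)=\log(1-q+qe^s)-qs,\qquad\Lambda''(s)=\frac{q(1-q)e^s}{(1-q+qe^s)^2}.
$$

**KL penalty.** The definition gives $\Gamma\le r_n(\lambda)$. Theorem 3 and Lemma 1 give $\Gamma\ge r_n(\lambda)/C$.

**Uncertainty sets.** Let $\tau=\max_{\mathbf p\in\mathcal U}\mathrm{TV}(\mathbf p,\mathbf 1/n)$. Then $\tau=\|R_h-H_\infty\|_\infty$, which proves the upper bound.

For the lower bound, it suffices to show $\tau=O(d+r_n(\lambda))$ for every finite $\lambda$. Since $R_h(x)=2R_h(x/2)$ and $H_{2\lambda}(x)=2H_\lambda(x/2)$, we have $\|H_\lambda-H_{2\lambda}\|_\infty\le3d$. There are three cases.

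- Suppose $t\le8$, and take $q=\lfloor n/2\rfloor/n$. The derivative of $\Lambda(s)/s$ is $s^{-2}\int_0^sv\Lambda''(v)\,dv\ge1/C$ on $(0,8]$. Hence $t=O(d)$, and $\tau\le d+t/8=O(d)$.
- Suppose $t>8$ and $\sqrt\kappa\le n$, and take $q=\lceil n/\sqrt\kappa\rceil/n$. Then $H_\lambda\ge1/2$ and $H_{2\lambda}\le2\lambda\log3<0.28$. Hence $d\ge0.07\ge0.07\tau$.
- Suppose $\sqrt\kappa>n$. Then $r_n(\lambda)\ge\lambda\log\sqrt{\kappa/n}\ge1/4\ge\tau/4$.

**KL ball.** Pinsker's inequality gives $\tau\le\min\{1,\sqrt{\rho/2}\}$. Conversely, let $s=\min\{1,\sqrt\rho\}$. Raise $\lfloor n/2\rfloor$ of the uniform weights by $s/n$, and lower as many by $s/n$. The KL divergence is at most the $\chi^2$ divergence, which is at most $s^2\le\rho$. Thus $\tau\ge s/3$.

**$\chi^2$ penalty.** For $\nu\ge1$, the maximizer is $np_i=1+(x_i-\bar x)/\nu$, where $\bar x$ is the average. So $R_h(x)=\bar x+\mathrm{Var}(x)/(2\nu)$. Taylor's theorem gives $\|R_h-H_\nu\|_\infty=O(\nu^{-2})$. Together with $r_n(\nu)=O(n^{-1/2})$, this proves the upper bound.

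The lower bound is trivial for $n=2$. Otherwise take $x$ binary with $q=\lfloor n/3\rfloor/n\in[1/5,1/3]$. If $t\le1/(2\nu)$, then $d\ge q(1-q)/(2\nu)-t/8\ge1/(60\nu)$.

Suppose instead that $t>1/(2\nu)$. The vectors $x$ and $\mathbf 1-x$ have the same variance, so

$$
2d\ge\frac{\Lambda(t)-\Lambda(-t)}t=\frac1t\int_0^t(t-s)\big(\Lambda''(s)-\Lambda''(-s)\big)\,ds .
$$

Since $q\in[1/5,1/3]$, the difference $\Lambda''(s)-\Lambda''(-s)$ is nonnegative for $s\ge0$ and at least $s/C$ on $[0,1]$. Hence $d\ge\min\{t,1\}^2/C=\Omega(\nu^{-2})$. ∎
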